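# A Short Convergence Proof for the Smoothing Nonlinear Conjugate Gradient Method of Chen and Zhou

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhou [SIAM J. Imaging Sciences, 3 (2010), pp. 765-790] introduced a smoothing conjugate gradient method for nonsmooth, nonconvex minimization. We give a short proof of their convergence theorem: if each smoothed function has bounded level sets and a gradient that is Lipschitz continuous on them, then the smoothing parameter tends to zero, and the smoothed gradients tend to zero along the iterations where the parameter is reduced. The proof rests on one observation. The search direction is a continuous function of the gradient and the normalized secant pair, and these data stay bounded while the parameter is fixed. A single passage to the limit then replaces the matrix, direction and stepsize estimates, for both the Armijo and the Wolfe line search. For their image restoration model with a coercive objective, we also show directly that the accumulation points of this subsequence are Clarke stationary.

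**Keywords.** Nonlinear conjugate gradient method, smoothing function, global convergence, nonsmooth and nonconvex optimization, image restoration

**AMS subject classification.** 65K05, 90C26, 90C30

## 1 Introduction

In image restoration, an image $x\in R^n$ is to be recovered from data $b=Ax+\eta$, where $A$ describes the blur and $\eta$ is noise. A common approach is to minimize

$$f(x)=\|Ax-b\|^2+\beta\sum_{i=1}^{q}\varphi(a_i^Tx), \tag{1.1}$$

where $\beta>0$, the vectors $a_i$ represent differences of pixel values, and $\varphi$ is a potential function. Potentials that preserve edges are often nonconvex and have a kink at the origin [12].

Chen and Zhou [6] proposed to minimize such functions by conjugate gradient steps on a smooth approximation $\tilde f(\cdot,\mu)$, reducing $\mu$ whenever the gradient is small. Their direction draws on the method of Hager and Zhang [9] and the modified secant vector of Li and Fukushima [11]. Their update of $\mu$ follows Zhang and Chen [16]; see also the survey [5]. Their main result [6, Theorem 2.6] assumes that each $\tilde f(\cdot,\mu)$ has bounded level sets and a Lipschitz continuous gradient, and concludes that

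$$\lim_{k\to\infty}\mu_k=0\quad\text{and}\quad\liminf_{k\to\infty}\|\nabla\tilde f(x_k,\mu_{k-1})\|=0. \tag{1.2}$$

The proof in [6] writes the direction as $-H_kg_k$, bounds $H_k$ from below, and bounds it from above through estimates of the gradient and the secant vector. It then derives a lower bound for Wolfe steps, and appeals to a theorem of Grippo et al [8] for Armijo steps. The later analyses that we know of, which concern related methods, also work by estimates. Li et al [10] obtain a short proof by truncating the conjugacy parameter so that an angle condition holds. Zhao [17] analyzes a preconditioned smoothing method through sufficient descent, a bound on the direction and a lower bound on the step.

The aim of this paper is to prove (1.2), for the unchanged method, with none of these estimates. The direction depends continuously on the gradient, the last step $s$ and the last gradient change $y$, and it is unaffected when $s$ and $y$ are scaled together. After dividing both by $\|s\|$ we can take a convergent subsequence, and it only remains to check that one limiting vector is a descent direction. The proof cites no convergence theorem. It also gives slightly more than [6]: the Lipschitz constant may depend on the level set, the two line searches may be mixed, and in the smooth case the whole sequence of gradients tends to zero.

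Testing a line search at a limit point is a classical idea, due to Zangwill [15] and Polak [13]; see also Bertsekas [2, Proposition 1.2.1]. Completing a square to show descent goes back to [9, 6], and the final argument about $\mu_k$ is that of [16, 6]. Our contribution is to take the limit in the normalized secant pair as well. This removes the need to verify by estimates that the directions are bounded and uniformly downhill.

Section 2 contains the algorithms and the complete proof of (1.2). Section 3 applies the result to (1.1), and Remark 3.1 explains which accumulation points are covered. We write $\|\cdot\|$ for the Euclidean norm and $\partial f$ for the Clarke generalized gradient [7]. A point $x$ is Clarke stationary if $0\in\partial f(x)$.

## 2 Algorithms and convergence

Both algorithms below have the form $x_{k+1}=x_k+\alpha_kd_k$. They use fixed constants $\varepsilon_0>0$, $r\ge0$, $0<\rho<1$ and $0<\delta<\sigma<1$. We treat a smooth objective first and then let the smoothing parameter vary.

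### 2.1 Smooth case

For $g,s,y\in R^n$ with $g\ne0$ and $s\ne0$, define

$$z=y+\Big(\varepsilon_0\|g\|^r+\max\Big\{0,-\frac{s^Ty}{\|s\|^2}\Big\}\Big)s,\qquad w=\frac{g^Ts}{s^Tz}\,z,$$

$$D(g,s,y)=-g+w+\frac{(g-2w)^Tz}{s^Tz}\,s. \tag{2.1}$$

Let $g_k$ be the gradient at iteration $k$, and put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The search direction is

$$d_k=\begin{cases}-g_k,&\text{if } k=0,\ g_k=0\ \text{or}\ s_{k-1}=0,\\ D(g_k,s_{k-1},y_{k-1}),&\text{otherwise.}\end{cases} \tag{2.2}$$

Since $s_{k-1}=\alpha_{k-1}d_{k-1}$, the second line reads

$$d_k=-g_k+\Big(\frac{g_k^Tz}{d_{k-1}^Tz}-\frac{2\|z\|^2g_k^Td_{k-1}}{(d_{k-1}^Tz)^2}\Big)d_{k-1}+\frac{g_k^Td_{k-1}}{d_{k-1}^Tz}\,z,$$

which is the direction of [6]. The cases $g_k=0$ and $s_{k-1}=0$ are not discussed there. Our convention agrees with this formula whenever the formula is defined.

**Lemma 2.1.** *On the set where $g\neq0$ and $s\ne0$, the map $D$ is continuous and satisfies*

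$$D(g,\lambda s,\lambda y)=D(g,s,y)\quad(\lambda>0),\qquad g^TD(g,s,y)<0.$$

**Proof** The denominator $s^Tz=\varepsilon_0\|g\|^r\|s\|^2+\max\{s^Ty,0\}$ is positive, so $D$ is continuous. Multiplying $s$ and $y$ by $\lambda$ multiplies $z$ by $\lambda$, which changes neither $w$ nor $D$. By the definition of $w$,

$$g^TD=-\|g\|^2+g^Tw+(g-2w)^Tw=-\|g-w\|^2-\|w\|^2.$$

This is negative because $g\ne0$. □

We now state the method for a smooth function $F$.

**Algorithm 2.1.** Choose $x_0\in R^n$, and repeat for $k=0,1,\dots$

**Step 1.** Set $g_k=\nabla F(x_k)$ and compute $d_k$ by (2.2).

**Step 2.** Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is an Armijo step or a Wolfe step. The Armijo step is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$F(x_k+\alpha d_k)\le F(x_k)+\delta\alpha g_k^Td_k. \tag{2.3}$$

A Wolfe step is any $\alpha>0$ that satisfies (2.3) and

$$\nabla F(x_k+\alpha d_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

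**Assumption A.** $F$ is continuously differentiable. Each level set $\{x\mid F(x)\le F(\hat x)\}$, $\hat x\in R^n$, is bounded, and $\nabla F$ is Lipschitz continuous on it.

This is implied by Assumption A of [6], which asks for one Lipschitz constant for all level sets.

**Remark 2.1** Both steps exist under Assumption A. If $g_k=0$, then $d_k=0$ and every $\alpha$ is acceptable. Otherwise $g_k^Td_k<0$, so (2.3) holds for small $\alpha$. Moreover, $F$ is bounded below, so $F(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ attains its minimum over $\alpha\geq0$ at a positive point, which is a Wolfe step.

**Theorem 2.2.** *Let $F$ satisfy Assumption A, and let $\{x_k\}$ follow Steps 1 and 2 of Algorithm 2.1 for all large $k$. Then $g_k\to0$.*

**Proof** We consider only large $k$. If some $g_k=0$, the iterates stop moving and we are done. Otherwise $g_k^Td_k<0$ and $s_k\ne0$. By (2.3), $F(x_k)$ decreases, so the iterates lie in a compact level set. Hence $\|y_k\|/\|s_k\|$ is bounded and $F(x_k)$ converges. By (2.3) again,

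$$\alpha_kg_k^Td_k\to0. \tag{2.5}$$

Suppose that $g_k\not\to0$. Then there is a subsequence along which

$$x_k\to x,\qquad\frac{s_{k-1}}{\|s_{k-1}\|}\to s,\qquad\frac{y_{k-1}}{\|s_{k-1}\|}\to y,\qquad\text{with } g:=\nabla F(x)\ne0.$$

From now on $k$ runs through this subsequence. Since $\|s\|=1$, Lemma 2.1 gives

$$d_k=D\Big(g_k,\frac{s_{k-1}}{\|s_{k-1}\|},\frac{y_{k-1}}{\|s_{k-1}\|}\Big)\to d:=D(g,s,y),\qquad g^Td<0.$$

Thus $\alpha_k\to0$ by (2.5). Neither line search allows this.

*Armijo.* Since $\delta<1$, some $t=\rho^m$ satisfies $F(x+td)<F(x)+\delta tg^Td$. By continuity, $\alpha=t$ satisfies (2.3) for large $k$. So the Armijo step is at least $t$, whereas $\alpha_k<t$ for large $k$.

*Wolfe.* We have $\nabla F(x_k+\alpha_kd_k)^Td_k-\sigma g_k^Td_k\to(1-\sigma)g^Td<0$. So $\alpha_k$ violates (2.4) for large $k$.

Hence for large $k$ the step $\alpha_k$ is of neither type, a contradiction. □

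**Remark 2.2** Theorem 2.2 contains [6, Theorem 2.4], which gives $\liminf\|g_k\|=0$ when one type of line search is used throughout. The proof uses only the three properties in Lemma 2.1, so it applies to every direction rule that has them.

### 2.2 Nonsmooth case

Let $f:R^n\to R$ be locally Lipschitz continuous.

**Definition 2.3.** [6] *A function $\tilde f(x,\mu)$ is a smoothing function of $f$ if it is continuously differentiable in $x$ for each $\mu>0$, and $\tilde f(x,\mu)\to f(x)$ as $\mu\downarrow0$ for each $x$.*

Gradients of $\tilde f$ are taken with respect to $x$.

**Algorithm 2.2.** Choose $x_0\in R^n$, $\mu_0>0$, $\gamma>0$ and $\gamma_1\in(0,1)$, and repeat for $k=0,1,\dots$

**Step 1.** Set $g_k=\nabla\tilde f(x_k,\mu_k)$ and compute $d_k$ by (2.2).

**Step 2.** Compute $x_{k+1}$ by Step 2 of Algorithm 2.1 with $F=\tilde f(\cdot,\mu_k)$.

**Step 3.** Set $\mu_{k+1}=\gamma_1\mu_k$ if $\|\nabla\tilde f(x_{k+1},\mu_k)\|<\gamma\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.

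With Armijo steps this is Algorithm 2.2 of [6], and with Wolfe steps it is the variant in [6, Remark 2.4]. Let

$$K=\{k\ge1\mid\mu_k<\mu_{k-1}\}.$$

The next result is the main theorem of [6].

**Theorem 2.4.** *Let $\tilde f$ be a smoothing function of $f$ such that $\tilde f(\cdot,\mu)$ satisfies Assumption A for each $\mu>0$. Then, for every run of Algorithm 2.2, the set $K$ is infinite and*

$$\lim_{k\to\infty}\mu_k=0,\qquad\lim_{k\in K,\ k\to\infty}\|\nabla\tilde f(x_k,\mu_{k-1})\|=0.$$

*In particular, (1.2) holds.*

**Proof** Suppose that $K$ is finite. Then for large $k$, $\mu_k$ equals a constant $\mu>0$, and $\|g_k\|\ge\gamma\mu$ by Step 3. This contradicts Theorem 2.2 with $F=\tilde f(\cdot,\mu)$. So $K$ is infinite and $\mu_k\to0$. For $k\in K$, Step 3 gives $\|\nabla\tilde f(x_k,\mu_{k-1})\|<\gamma\mu_{k-1}\to0$. □

**Remark 2.3** Let $G(x^*)$ be the set of all limits of $\nabla\tilde f(u_j,\hat\mu_j)$ with $u_j\to x^*$ and $\hat\mu_j\downarrow0$. By Theorem 2.4, every accumulation point $x^*$ of $\{x_k\}_{k\in K}$ satisfies $0\in G(x^*)$. It is therefore Clarke stationary whenever $G(x^*)\subseteq\partial f(x^*)$. For smoothing by mollifiers, [6] takes this inclusion from [14, Theorem 9.67]. For the model (1.1), we prove it next.

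## 3 Smoothing functions

We now verify the hypotheses of Theorem 2.4 for (1.1). The results of this section are essentially those of [6, Section 3], and we use convexity to shorten the proofs.

**Assumptions on $\varphi$.** The function $\varphi$ is continuous, even and nonnegative. It is twice differentiable on $R\setminus\{0\}$ with bounded second derivative, and $\nu:=\lim_{t\downarrow0}\varphi'(t)>0$.

Following Nikolova et al [12], put $\psi(t)=\varphi(t)-\nu|t|$. Both one-sided limits of $\psi'$ at $0$ vanish, and $\psi''$ is bounded on $R\setminus\{0\}$. Hence $\psi$ is differentiable on $R$ and $\psi'$ is Lipschitz continuous.

Let $p$ be an even probability density that is bounded on bounded intervals, with $\kappa:=\int|\tau|p(\tau)\,d\tau<\infty$. This includes the piecewise continuous densities of [6]. Define

$$\omega_\mu(t)=\int_{-\infty}^{\infty}|t-\mu\tau|\,p(\tau)\,d\tau,\qquad\text{so that}\quad\omega_0(t)=|t|.$$

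**Proposition 3.1.** *For $\mu\ge0$, the function $\omega_\mu(t)$ is convex in $t$ and nondecreasing in $\mu$, and $\omega_\mu(t)\le|t|+\kappa\mu$. For $\mu>0$, it is differentiable in $t$, and $\omega_\mu'$ is Lipschitz continuous on bounded intervals.*

**Proof** The integral is convex in $(t,\mu)\in R^2$. It is even in $\mu$ because $p$ is even, and so it is nondecreasing for $\mu\ge0$. The upper bound is the triangle inequality. For $\mu>0$, the difference quotients of $|t-\mu\tau|$ in $t$ are bounded by $1$, so dominated convergence gives

$$\omega_\mu'(t)=\int_{-\infty}^{\infty}\operatorname{sign}(t-\mu\tau)\,p(\tau)\,d\tau=2\int_0^{t/\mu}p(\tau)\,d\tau.$$

The last claim follows from the local boundedness of $p$. □

The smoothing function of [6] is $\tilde f(x,\mu)=h(x)+c_\mu(x)$, where

$$h(x)=\|Ax-b\|^2+\beta\sum_{i=1}^q\psi(a_i^Tx),\qquad c_\mu(x)=\beta\nu\sum_{i=1}^q\omega_\mu(a_i^Tx).$$

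Note that $f=h+c_0$. We use one standard fact [7, Proposition 2.2.7 and Corollary 1 of Proposition 2.3.3]: if $h$ is continuously differentiable and $c$ is finite and convex on $R^n$, then $\partial(h+c)(x)=\nabla h(x)+\partial c(x)$, where $\partial c$ is the subdifferential of convex analysis.

**Theorem 3.2.** *Let $\varphi$ and $p$ be as above, and put $\kappa_1=\beta\nu q\kappa$.*

*(i) For $\mu>0$ we have $0\le\tilde f(x,\mu)-f(x)\le\kappa_1\mu$, and $\nabla\tilde f(\cdot,\mu)$ exists and is Lipschitz continuous on bounded sets.*

*(ii) $G(x^*)=\partial f(x^*)$ for every $x^*$.*

*(iii) Suppose that $f(x)\to\infty$ as $\|x\|\to\infty$. Then each $\tilde f(\cdot,\mu)$, $\mu>0$, satisfies Assumption A, the iterates of Algorithm 2.2 are bounded, and every accumulation point of $\{x_k\}_{k\in K}$ is Clarke stationary.*

**Proof** (i) This follows from Proposition 3.1 and the Lipschitz continuity of $\psi'$.

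(ii) Since $\nabla h$ is continuous, it suffices to show that the limits of $\nabla c_\mu(u)$, as $u\to x^*$ and $\mu\downarrow0$, are exactly the subgradients of $c_0$ at $x^*$. Let $v$ be such a limit. By (i), $c_\mu\to c_0$ uniformly. Passing to the limit in

$$c_\mu(x)\ge c_\mu(u)+\nabla c_\mu(u)^T(x-u)$$

gives $c_0(x)\ge c_0(x^*)+v^T(x-x^*)$ for all $x$, that is, $v\in\partial c_0(x^*)$.

Conversely, let $v\in\partial c_0(x^*)$, and let $u_\mu$ minimize the strongly convex function

$$Q(x)=c_\mu(x)-v^T(x-x^*)+\tfrac12\|x-x^*\|^2.$$

By (i),

$$c_0(x^*)+\tfrac12\|u_\mu-x^*\|^2\le Q(u_\mu)\le Q(x^*)\le c_0(x^*)+\kappa_1\mu.$$

Hence $u_\mu\to x^*$, and $\nabla c_\mu(u_\mu)=v-(u_\mu-x^*)\to v$.

(iii) Assumption A follows from (i). Neither Step 2 nor Step 3 increases $\tilde f$, by (2.3) and Proposition 3.1. Therefore $f(x_k)\le\tilde f(x_k,\mu_k)\le\tilde f(x_0,\mu_0)$, and $\{x_k\}$ is bounded. Stationarity follows from (ii) and Remark 2.3. □

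The coercivity in (iii) holds in both cases considered in [6]: when $A$ has full column rank, and when $\varphi$ is coercive and no nonzero $x$ satisfies $Ax=0$ and $a_i^Tx=0$ for all $i$. The argument for (ii) is an elementary case of Attouch's theorem [1]. Burke and Hoheisel [3] and Burke et al [4] prove gradient consistency in much greater generality.

**Remark 3.1** The abstract and remarks of [6] assert stationarity for every accumulation point of $\{x_k\}$. They deduce this from (1.2), whose proof controls the gradients only for $k\in K$. What that argument establishes is the statement about $\{x_k\}_{k\in K}$ proved here. We do not prove the assertion about the whole sequence in general.

It does hold in the setting of (iii) in two cases. If $\{x_k\}$ converges, this is immediate. If $f$ is convex, note that $\tilde f(x_k,\mu_k)$ is monotone and lies within $\kappa_1\mu_k$ of $f(x_k)$. Hence all accumulation points have the same value of $f$. One of them is stationary, so all of them are minimizers.

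## 4 Conclusions

Under Assumption A, the convergence theorem of Chen and Zhou follows from three properties of the search direction: continuity, invariance under scaling of the secant pair, and descent. One convergent subsequence turns these properties into a proof for both line searches. The argument is qualitative and gives no rate of convergence.
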